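# Worst-Case Mistakes Graphs for Surveys of a Small Fraction of a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Xing (2009) bound the number of mistakes in a completed network by maximizing over all graphs that the mistakes could form. They solve this maximization when no mistakes are observed, and leave the general case open. We determine the resulting bound up to a factor $1+o(1)$, uniformly in the number of observed mistakes, as the surveyed fraction of the vertices and the failure probability tend to zero. The answer is a maximum over one family of shapes: a clique joined completely to an independent set, together with isolated vertices. We give matching examples, and show that cliques and their complements alone give the wrong constant.

## 1 Introduction

In network completion, we survey $m$ random vertices out of $n$, observe every edge incident with them, and predict the remaining edges. Suppose that a predicted network is wrong on $t$ of the observed pairs. On how many pairs can it be wrong in total?

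Hanneke and Xing (2009) reduce this question to an extremal problem: among graphs with $T$ edges, maximize the probability that the survey touches at most $t$ of them. For $t=0$, the best choice packs the edges into a clique. For $t>0$, they remark that an explicit formula may be hard to find, and give two relaxations. Both are trivial whenever $2T\le(n-m)t$, although the unbiased estimate of $T$ is only about $tn/(2m)$.

We solve the problem asymptotically, for all $t$ at once, when $m/n$ and the failure probability tend to zero. In this regime, our lower bound shows how far their explicit bounds can be improved, including the leading constant.

The closest earlier work concerns degree moments. At a given edge density, these are asymptotically maximized by a clique or the complement of a clique (Ahlswede & Katona, 1978; Reiher & Wagner, 2018). We borrow from Reiher and Wagner the induction that peels off dominating and isolated vertices. Our three-class graphs also appear in their Example 2.2, as counterexamples for a piecewise linear function of the degrees. Day and Sarkar (2019) use the complementary family for subgraph counts. On the statistical side, Klusowski and Wu (2018) study the mean squared error of edge counting under neighborhood sampling. General concentration inequalities (Hoeffding, 1963; Ai et al., 2026) apply to our statistic, but do not use the fact that the degrees come from a graph. To our knowledge, none of these results determines its worst-case lower tail.

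Two difficulties arise. First, the Chernoff parameter must be chosen after the graph, so there is no fixed function of the degrees to maximize. We therefore vary the graph and the sampling distribution together. Second, the sum of the surveyed degrees counts some edges twice, and this error must be controlled on an event of very small probability.

Section 2 fixes notation. Section 3 gives the bound and the matching construction. Section 4 solves the underlying extremal problem, and Section 5 discusses what remains open.

## 2 Notation

Let $S$ be a uniformly random set of $m$ out of $n$ vertices, with $1\le m<n$. For a graph $H$, let $\hat T_S(H)$ count the edges with at least one endpoint in $S$, and let $e_H(S)$ count those with both. We think of $H$ as the *mistakes graph*, the symmetric difference of the predicted and true networks. Following Hanneke and Xing, define

$$F_{T,n,m}(t)=\max_{|E(H)|=T}\Pr\{\hat T_S(H)\le t\},\qquad T_{\max}(t,\delta)=\max\{T:F_{T,n,m}(t)\ge\delta\}.$$

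Their Theorem 1 says that for any prior $\pi$, with probability at least $1-\delta$, every graph $\hat G$ makes at most $T_{\max}(t,\delta\pi(\hat G))$ mistakes, where $t$ is its number of observed mistakes.

Put $h(r)=r\ln r-r+1$. For probability vectors, write $\mathrm{KL}(\sigma\|p)=\sum_i\sigma_i\ln(\sigma_i/p_i)$. When finite, this equals $\sum_ip_ih(\sigma_i/p_i)$. We write $\mathrm{kl}(\cdot\|\cdot)$ for the Bernoulli case.

A *model* $M=(p,\sigma,W)$ consists of two probability vectors on a finite set of vertex types and a symmetric matrix with entries in $[0,1]$. Here $p$ gives the composition of the population, $\sigma$ that of the sample, and $W$ the edge densities. Set $\rho_i=\sigma_i/p_i$ and $d_i=\sum_jW_{ij}p_j$, and define

$$\tau(M)=\sum_ip_id_i,\qquad\theta(M)=\sum_i\sigma_id_i,\qquad K(M)=\mathrm{KL}(\sigma\|p).$$

We call $K(M)$ the *cost*. When it is finite,

$$\theta(M)=\tfrac12\sum_{i,j}p_ip_jW_{ij}(\rho_i+\rho_j).\tag{1}$$

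A *split model* has three types, with $p=(a,b,1-a-b)$ and $W_{11}=W_{12}=W_{21}=1$. All other entries of $W$ are zero. It is a *clique model* if $b=0$, and a *star model* if $a+b=1$. Let $\Psi(\theta,\ell)$ be the largest $\tau(M)$ among split models with $\theta(M)\le\theta$ and $K(M)\le\ell$. Explicitly,

$$\Psi(\theta,\ell)=\max\Big\{a^2+2ab:\ \sigma_1(a+b)+\sigma_2a\le\theta,\ \ \mathrm{KL}\big(\sigma\,\|\,(a,b,1-a-b)\big)\le\ell\Big\}.$$

This is a maximization over four real variables, whatever the size of the network. It is nondecreasing in both arguments.

We use the standard Gibbs variational formula: for $p$ with positive entries,

$$\min\Big\{\mathrm{KL}(\sigma\|p):\sum_i\sigma_id_i\le\theta\Big\}=\sup_{\beta\ge0}\Big\{-\beta\theta-\ln\sum_ip_ie^{-\beta d_i}\Big\}.\tag{2}$$

If $\min_id_i<\theta<\sum_ip_id_i$, the minimizer has $\rho_i\propto e^{-\beta d_i}$ for some $0<\beta<\infty$.

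## 3 Sharp Confidence Bounds From Survey Samples

Our main result is the following.

**Theorem 1.** *Let $t\ge0$ and $\delta\in(0,1)$.*

*(a) With $k=\lceil\ln(2/\delta)\rceil$ and $t^+=t+\frac{3mt}{n-m}+6k^2$,*

$$T_{\max}(t,\delta)\le\frac{n^2}{2}\,\Psi\Big(\frac{t^+}{mn},\frac km\Big).$$

*(b) As $m/n\to0$ and $\delta\to0$, uniformly in $t$,*

$$T_{\max}(t,\delta)=(1+o(1))\,\frac{n^2}{2}\,\Psi\Big(\frac{t}{mn},\frac{\ln(1/\delta)}{m}\Big).$$

No relation between the two rates of convergence is required. The next lemma, proved in Appendix A, collects the properties of $\Psi$ that we need.

**Lemma 1.** *Let $\Psi=\Psi(\theta,\ell)$, $\lambda\ge1$ and $0<\xi<1$. Then*

*(i) $\Psi(\lambda\theta,\lambda\ell)\le\lambda^2\Psi$;*

*(ii) $(1-e^{-\ell})^2\le\Psi\le(1-e^{-\ell})^2/h(\xi)^2+2\theta/\xi$;*

*(iii) $\Psi\le2\theta+2\ell\sqrt\Psi$ and $\Psi\le\theta+\sqrt{2\ell\Psi}$.*

Before turning to the proof of Theorem 1, we show that the union bound over the prior also loses nothing asymptotically.

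**Corollary 1.** *Suppose $m/n\to0$ and $N\to\infty$, and let the true network be empty. For every $t\ge0$ there is a set of at most $N$ graphs such that, with probability at least $1-1/N$, one of them has at most $t$ observed mistakes and at least*

$$(1-o(1))\,\frac{n^2}2\,\Psi\Big(\frac t{mn},\frac{\ln N}m\Big)$$

*true mistakes.*

*Proof.* Put $\delta'=(\ln N)/N$, and take $N$ independent random relabelings of a graph attaining $T_{\max}(t,\delta')$. For each $S$, the probability that all of them have $\hat T_S>t$ is at most $(1-\delta')^N\le1/N$. By averaging, some fixed choice of relabelings has the same guarantee over $S$. Now apply Theorem 1(b) and Lemma 1(i). □

For prior weights $1/N$ and fixed $\delta$, this matches the upper bound $T_{\max}(t,\delta/N)$.

The proof of Theorem 1 rests on the following extremal result, proved in Section 4.

**Theorem 2.** *For every model $M$ of finite cost, there is a split model $M'$ with $\tau(M')=\tau(M)$, $\theta(M')\le\theta(M)$ and $K(M')\le K(M)$.*

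We also need to control the edges that are counted twice.

**Lemma 2.** *For every graph $H$ and integer $k\ge1$,*

$$\Pr\Big\{\hat T_S(H)\le t\ \text{ and }\ e_H(S)>\tfrac{3mt}{n-m}+6k^2\Big\}\le e^{-k}.$$

*Proof.* Let $\mu_j$ be the maximum of $\mathbb E[e_H(R)^j\,\mathbf 1\{\hat T_R(H)\le t\}]$ over $r\le m$, where $R$ is a uniformly random $r$-set. This expectation is $\binom nr^{-1}$ times the number of tuples $(R,f_1,\dots,f_j)$ in which $\hat T_R(H)\le t$ and each $f_i$ is an edge inside $R$.

Let $1\le j\le k$. Given the earlier edges, at most $2k^2$ choices of $f_j$ have both endpoints among theirs. Otherwise $f_j$ has a new endpoint $v$. Then $R'=R\setminus\{v\}$ contains the earlier edges, $f_j$ is one of at most $t$ edges touching $R'$, and $(R',f_j)$ determines $R$. Since $\binom n{r-1}/\binom nr\le m/(n-m)$, we get

$$\mu_j\le\Big(2k^2+\frac{mt}{n-m}\Big)\mu_{j-1}.$$

Iterate from $\mu_0\le1$ and apply Markov's inequality to the $k$th moment. □

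*Proof of the upper bounds in Theorem 1.* Let $H$ attain $T=T_{\max}(t,\delta)$. The degrees in $S$ sum to $\hat T_S(H)+e_H(S)$. By Lemma 2, this sum is at most $t^+$ with probability at least $\delta/2\ge e^{-k}$.

Let $p$ be uniform on the vertices, let $W$ be the adjacency matrix of $H$, and put $\theta^+=t^+/(mn)$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence, for every $\beta\ge0$,

$$e^{-k}\le\Big(e^{\beta\theta^+}\sum_vp_ve^{-\beta d_v}\Big)^m.$$

By (2), some $\sigma$ gives a model with $\tau(M)=2T/n^2$, $\theta(M)\le\theta^+$ and $K(M)\le k/m$. Theorem 2 now gives (a).

For (b), put $\theta=t/(mn)$ and $\ell=\ln(1/\delta)/m$. Then $k/m\sim\ell$ and $\theta^+=(1+o(1))\theta+o(\ell^2)$. We must show that $\Psi(\theta^+,k/m)\sim\Psi(\theta,\ell)$. By passing to subsequences, it suffices to treat three cases.

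- If $\theta/\ell^2$ is bounded away from zero, Lemma 1(i) applies.
- If $\ell\to\infty$, both values tend to $1$.
- If $\ell$ is bounded and $\theta=o(\ell^2)$, both are asymptotic to $(1-e^{-\ell})^2$, by Lemma 1(ii) with $\xi\to0$ slowly. □

### 3.1 The Matching Construction

We sample a graph from an optimal split model, after adjusting it so that no type is too rare. A standard change of measure then bounds the probability of a misleading survey.

*Proof of the lower bound in Theorem 1(b).* Keep $\theta$ and $\ell$ as above, and put $L=\ln(1/\delta)$. Let $(p,\sigma,W)$ attain $\tau=\Psi(\theta,\ell)$. Fix $\eta\in(0,1/3)$, and set

$$\gamma=(mn)^{-1/2},\qquad\lambda=(1-\gamma)(1-\eta),$$

$$p_i'=\lambda p_i+(1-\gamma)\eta\sigma_i+\frac\gamma3,\qquad W'_{ij}=\frac{\lambda p_i}{p_i'}\cdot\frac{\lambda p_j}{p_j'}\,W_{ij}.$$

Note that $m\gamma\to0$ and $n\gamma\to\infty$. Eventually, the model $(p',\sigma,W')$ satisfies

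$$\tau'=\lambda^2\tau,\qquad\theta'\le(1-\eta)\theta,\qquad\rho_i'\le2/\eta,\qquad d_i'\le\tau'/p_i'\le3\tau'/\gamma.$$

By convexity, its cost satisfies $K'\le(1-\eta)\ell-\ln(1-\gamma)$.

Under a law $P$, draw $S$ uniformly, give each vertex an independent type from $p'$, and include edges independently with probabilities $W'$. The resulting graph $H$ is independent of $S$. Define $Q$ in the same way, except that vertices in $S$ receive their types from $\sigma$. Three estimates hold under $Q$.

*Few edges are observed.* Eventually,

$$\mathbb E_Q\hat T_S(H)\le m(n-m)\theta'+m^2\theta'/\eta\le(1-\eta/2)t.$$

Thus $\hat T_S(H)\le t$ with probability at least $\eta/2$.

*Many edges are present.* The number of edges avoiding $S$ has mean $\binom{n-m}2\tau'$. Its variance is at most

$$n^2\tau'+n^3\sum_ip_i'(d_i')^2\le n^2\tau'+3n^3(\tau')^2/\gamma.$$

We have $n\gamma\to\infty$ and $n\sqrt\tau\ge n(1-e^{-\ell})\to\infty$. By Chebyshev's inequality, $H$ has at least $T_0=(1-3\eta)\tau n^2/2$ edges with probability $1-o(1)$.

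*The likelihood ratio is small enough.* The variable $Y=\ln(dQ/dP)$ is a sum of $m$ independent terms, with mean $mK'\le(1-\eta)L+o(1)$. The ratio $r\ln^2r/h(r)$ is bounded on $[0,2/\eta]$, so the variance of $Y$ is $O_\eta(L)$. Hence $Y\le(1-\eta/2)L$ with probability $1-o(1)$.

Eventually, all three events hold together with $Q$-probability at least $\eta/4$, and so

$$P\{|E(H)|\ge T_0,\ \hat T_S(H)\le t\}\ge\tfrac\eta4\,e^{-(1-\eta/2)L}\ge\delta.$$

Some fixed graph therefore witnesses $T_{\max}(t,\delta)\ge T_0$. Let $\eta\to0$. □

### 3.2 Explicit Regimes and an Example

Suppose $1\ll L\ll m\ll n$, where $L=\ln(1/\delta)$. Theorem 1 and Lemma 1 give

$$T_{\max}(t,\delta)\sim\begin{cases}\frac12(Ln/m)^2&\text{if }t\ll L^2n/m,\\[2pt] tn/m&\text{if }L^2n/m\ll t\le Ln,\\[2pt] tn/(2m)&\text{if }Ln\ll t\le mn.\end{cases}$$

For the lower bound in the second line, use the star model with $a=1-e^{-\theta}$ and $\sigma_1=0$. For the third, take $\sigma=p$. Throughout the middle range, the bound is asymptotically twice the unbiased estimate.

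Between the first two ranges, all three types are needed. Take $t\sim22L^2n/m$, so that by Lemma 1(i) we may set $\theta=22\ell^2$, with $\ell\to0$.

A feasible star model has $\tau\le2a\le2\theta=44\ell^2$. A clique model with $a^2>44\ell^2$ would need $\sigma_1<a/2$, at a cost of at least $a\,h(1/2)>\ell$. So neither family exceeds $44\ell^2$.

In contrast, take $a=0.55\ell$, $b=46\ell$ and $\sigma=(0,40\ell,1-40\ell)$. Then $\theta(M)=22\ell^2$, and for small $\ell$,

$$K(M)=\big(6.55+40\ln\tfrac{20}{23}\big)\ell+O(\ell^2)<\ell,\qquad\tau(M)>50.9\,\ell^2.$$

The true bound is thus more than 15% larger than the value obtained from clique and star models.

## 4 Solving the Extremal Problem

A *layered model* is described by a word in the letters D (dominating) and I (isolated). Its types, or *layers*, are the positions in the word. Two layers, possibly equal, are joined exactly when the earlier one carries D. Split models are those with word IDI, where empty layers are allowed.

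Deleting an empty layer changes nothing. Merging adjacent layers with the same letter preserves $\tau$ and $\theta$, and does not increase the cost.

We can also make *substitutions*. Suppose a suffix of the word has total masses $\bar p>0$ and $\bar\sigma$. After normalization it is a model $M_0$, where we take $\sigma=p$ in $M_0$ if $\bar\sigma=0$. The quantities $\tau$, $\theta$ and $K$ of the whole model depend on $M_0$ only through the respective additive terms

$$\bar p^{\,2}\tau(M_0),\qquad\bar p\bar\sigma\,\theta(M_0),\qquad\bar\sigma K(M_0).$$

**Lemma 3.** *Every model of finite cost can be replaced by a layered model with the same $\tau$ and $K$, and no larger $\theta$.*

*Proof.* Merge types with equal $\rho$, averaging $W$. Then choose $W$ to minimize (1) at fixed $\tau$. For some $\zeta$, this gives $W_{ij}=1$ when $\rho_i+\rho_j<\zeta$, and $W_{ij}=0$ when $\rho_i+\rho_j>\zeta$.

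We peel off layers one at a time. Among the remaining types, let $i$ have the smallest $\rho$ and $j$ the largest.

- If $\rho_i+\rho_j<\zeta$, remove $i$ as a D layer.
- If $\rho_i+\rho_j>\zeta$, remove $j$ as an I layer.
- If equality holds and $i\ne j$, remove a fraction $W_{ij}$ of $i$ as D, then $j$ as I, then the rest of $i$ as D.
- If equality holds and $i=j$, remove a fraction $1-\sqrt{W_{ii}}$ as I and the rest as D.

Each step preserves the edge mass between every two values of $\rho$. □

Call a layered model *minimal* if it has positive finite cost and no empty layers, and no DIDI model (with empty layers allowed) has the same $\tau$, no larger $\theta$, and smaller cost. We will show that neither DID nor DIDI is the word of a minimal model. Write $\Lambda_{ij}=(\rho_i-\rho_j)/\ln(\rho_i/\rho_j)$.

**Lemma 4.** *In a minimal model with word DID or DIDI, $\rho_i\propto e^{-\beta d_i}$ for some $0<\beta<\infty$. Moreover, $\rho_k+\Lambda_{ij}$ takes the same value for all pairs $i,j$ whose neighborhoods differ by a single layer $k$.*

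*Proof.* The degrees are distinct. The smallest belongs to the second layer, and equals the mass of the first. Since the cost is positive, minimality gives $\theta<\tau$. The first claim thus follows from (2), unless $\sigma$ is concentrated on the second layer.

In that case, decrease the first layer's mass by a small $r>0$. Restore the total mass and $\tau$ by changing the second and third masses by $O(r)$. This is possible by the implicit function theorem, since their degrees differ. Now move $\sigma$-mass $r$ to another layer. Then $\theta$ does not increase, and the cost changes by $r\ln r+O(r)<0$, a contradiction.

For the second claim, the gradients of $\sum p_i$, $\sum\sigma_i$, $\tau$ and $\theta$ are independent, so Lagrange multipliers apply. The equations in $\sigma$ identify the multiplier of $\theta$ as $\beta$. Those in $p$ read

$$-\rho_i+\beta\sum_jW_{ij}\sigma_j=c_1+c_2d_i.$$

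If $d_i-d_j=p_k$ as in the statement, subtraction gives $\rho_j-\rho_i+\beta\sigma_k=c_2p_k$. Divide by $\beta p_k=\ln(\rho_j/\rho_i)$. □

**Lemma 5.** *No minimal model has word DIDI.*

The proof, in Appendix B, exhibits a direction in which the cost has negative second derivative. For the word DID, we instead make a global comparison.

**Lemma 6.** *No minimal model has word DID.*

*Proof.* Suppose one does. Let $u$ and $v$ be $\beta$ times the masses of the second and third layers. The values of $\rho$ on the three layers are proportional to $e^{-u},e^v,1$. Lemma 4 gives

$$\frac{1-e^{-u}}u=(1-v)\frac{e^v-1}v,\tag{3}$$

so $v<1$. The function $\phi(r)=\ln\frac{1-e^{-r}}r$ has $-\frac12\le\phi'<0$ for $r>0$, and (3) says that $\phi(v)-\phi(u)=\sum_{j\ge2}v^j/j$. Therefore

$$u-v\ge2\sum_{j\ge2}\frac{v^j}j\ge v(e^v-1),\qquad\text{so that}\qquad w:=u/v\ge e^v.$$

After normalization, the last two layers form a clique model. The clique has mass $z=1/(1+w)<1/2$ and sample share $s=1/(1+we^v)<z$. This model has $\tau=z^2$, $\theta=zs$, and cost

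$$\mathrm{kl}(s\|z)=-vs+\ln(1-s)-\ln(1-z).$$

We find a cheaper split model with the same $\tau$ and $\theta$. Substituting it gives a cheaper DIDI model, contradicting minimality. Let $a_*=1-\sqrt{1-z^2}$.

*Case 1: $zs\le a_*$.* For $a\in[a_*,z]$, put $b=(z^2-a^2)/(2a)$, so that $a+b\le1$ and $\tau=z^2$. Take $\sigma_i=p_ie^{-2d_i/z}/Z$, with $Z$ the normalizing constant.

At $a=a_*$ this is a star model, so $\theta\ge a_*\ge zs$. At $a=z$ we have $\theta<zs$, because $2>v$. By continuity, some $a$ gives $\theta=zs$. Using $e^{-2r}\ge(1-r)/(1+r)$ for $0\le r\le1$,

$$1-Z<a+b(1-e^{-2a/z})\le a+\frac{2ab}{z+a}=z.$$

The cost of this model is therefore $-2s-\ln Z<-2s-\ln(1-z)$.

On the other hand, (3) gives

$$\frac s{1-s}=\frac{ve^{-v}}u=(1-v)\frac{1-e^{-v}}{1-e^{-u}}\le1-v.$$

Hence $-\ln(1-s)\le s\big(1+\frac s{1-s}\big)\le s(2-v)$. It follows that $\mathrm{kl}(s\|z)\ge-2s-\ln(1-z)$, as required.

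*Case 2: $zs>a_*$.* Take the star model with $a=a_*$ and $\sigma_1=q=(zs-a)/(1-a)\in(0,a)$. We have $h(r)\le(1-r)^2/(1+r)$ for $r\le1$, and $h(r)\le(r-1)^2/2$ for $r\ge1$. Thus its cost satisfies

$$\mathrm{kl}(q\|a)\le\frac{(a-q)^2}{a+q}+\frac{(a-q)^2}{2(1-a)}\le\frac{(a-q)^2}{(a+q)(1-a)}=\frac{z^2(z-s)^2}{(1-z^2)(zs-a^2)}.$$

Since $s<z<1/2$, Taylor's theorem gives $\mathrm{kl}(s\|z)\ge(z-s)^2/(2z(1-z))$. Also $a^2\le z^4/3$. It therefore suffices to prove

$$\frac sz>\frac{2z}{1+z}+\frac{z^2}3.$$

If $z\le0.3$, the right side is below $1/2$, while $s/z>a/z^2>1/2$. If $z>0.3$, then $1<w<7/3$, and $e^v\le w$ gives

$$\frac sz-\frac{2z}{1+z}\ge\frac{1+w}{1+w^2}-\frac2{2+w}=\frac{w(3-w)}{(2+w)(1+w^2)}\ge\frac{14}{39}z^2>\frac{z^2}3.\qquad\square$$

*Proof of Theorem 2.* First let $M$ have word DIDI. Minimize the cost over DIDI models with the same $\tau$ and no larger $\theta$. A minimizer exists by compactness and lower semicontinuity. If its cost is zero, then $\theta(M)\ge\tau(M)$, and a clique model with $\sigma=p$ suffices. Otherwise, delete its empty layers and merge equal adjacent letters to obtain a minimal model. By Lemmas 5 and 6, its word is I, D, ID, DI or IDI, so it is a split model.

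For general $M$, apply Lemma 3, delete and merge layers, and append an empty I layer if necessary. The word now alternates and ends in I. If its length is at least four, it ends in DIDI, and we substitute a split model for this suffix. This shortens the word. Merging and repeating leaves a split model. □

## 5 Conclusions

When $m/n$ and $\delta$ tend to zero, the maximization over all mistakes graphs reduces, up to a factor $1+o(1)$, to one over four real variables. Clique and star models account for the extreme ranges, and three types are necessary in a range between them. By Corollary 1, for $m/n\to0$ and prior weights tending to zero, the formula is also a limit on every simultaneous bound that depends on a candidate only through its prior weight and, monotonically, its number of observed mistakes.

The result has two limitations. It does not constrain procedures that use more of the survey than the mistake count, or guarantees tailored to one algorithm. It also does not give the exact constant when $m/n$ or $\delta$ is held fixed. For fixed $m/n$, edges inside the sample contribute at first order, and we do not know whether split models remain extremal.

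## A Proof of Lemma 1

(i) In a split model, mix both $p$ and $\sigma$ with the point mass on type 3, giving the latter weight $1-1/\lambda$. This divides $\tau$ and $\theta$ by $\lambda^2$. By convexity, it divides the cost by at least $\lambda$.

(ii) For the lower bound, use the clique model with $a=1-e^{-\ell}$ and $\sigma_1=0$. For the upper bound, take an optimal model, and let $U=\{i:\rho_i\le\xi\}$ and $x=p(U)$. By (1), $\Psi\le x^2+2\theta/\xi$. Apply $\mathrm{KL}(\sigma\|p)\ge\mathbb E_\sigma f-\ln\mathbb E_pe^f$ with $f=(\ln\xi)\mathbf 1_U$. Since $\sigma(U)\le\xi x$,

$$1-(1-\xi)x\ge e^{-\ell+\xi x\ln\xi}\ge e^{-\ell}+\xi x\ln\xi.$$

That is, $xh(\xi)\le1-e^{-\ell}$.

(iii) In an optimal model, put $f_i=(1-\rho_i)_+$. Since $h(r)\ge(1-r)_+^2/2$, we have $\sum_ip_if_i^2\le2\ell$. Also $1-\rho_i-\rho_j\le f_if_j$. By (1) and Cauchy–Schwarz,

$$\Psi-2\theta\le\sum_{i,j}p_ip_jW_{ij}f_if_j\le2\ell\sqrt\Psi,\qquad\Psi-\theta\le\sum_ip_id_if_i\le\sqrt{2\ell\Psi}.\qquad\square$$

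## B Proof of Lemma 5

Suppose a minimal DIDI model exists. Label its layers $0,3,1,2$ in the order of the word. Then $d_0>d_1>d_2>d_3$, with successive differences $p_3,p_2,p_1$. Put

$$u=\beta p_2,\qquad v=\beta p_1,\qquad x=1-e^{-u},\qquad y=e^v-1,\qquad g=y/v,$$

so that $(\rho_1,\rho_2,\rho_3)=\rho_2(e^{-u},1,e^v)$. Lemma 4 gives $\rho_3+\Lambda_{01}=\rho_2+\Lambda_{12}=\rho_1+\Lambda_{23}$. Since $\Lambda_{01}>0$,

$$g=x+x/u,\qquad y<x/u.\tag{4}$$

**Consequences of (4).** Integrating $1/(2e^r-1)\le1/(1+r)^2$ over $[0,u]$ gives $\ln(1+x)\le u/(1+u)$. Hence $x/\ln(1+x)\ge g=y/\ln(1+y)$, and so $y\le x$. Together with (4), this yields $v=y/g\le\min\{u,1\}/(1+u)\le1/2$.

The logarithmic mean is at most the arithmetic mean, so $g\le1+y/2<1+x/(2u)$. By (4), this rearranges to $e^u-1<2u$. We thus have

$$y\le x,\qquad1<g<\tfrac43,\qquad e^u-1<2u,\qquad e^u\le1+u+u^2.\tag{5}$$

The last inequality is standard for $u\le1$, and follows from the previous one for $u\ge1$. Comparing power series in $v$ also gives

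$$2(g-1)/v\le g-(g-1)/3.\tag{6}$$

**A feasible curve.** On coordinates $1,2,3$, define

$$Aw=(-w_1,\ w_1+w_2,\ -w_2),\qquad B(w,w')=w_1w_1'+w_1w_2'+w_2w_1'.$$

With layer 0 fixed, $\tau$ and $\theta$ equal $B(p,p)$ and $B(\sigma,p)$ up to additive constants. The coordinates of $Aw$ sum to zero, and $B(Aw,w)=0$ for every $w$. Therefore the curve

$$p(r)=e^{rA}p,\qquad\sigma(r)=e^{rA}(\sigma+\rho_2\,y\,r\,Ap)$$

preserves $\tau$, $\theta$ and both total masses. It consists of valid models for small $|r|$.

**The second derivative.** At $r=0$,

$$K''=\sum_i\frac{(\sigma_i'-\rho_ip_i')^2}{\sigma_i}+\sum_i\sigma_i''\ln\rho_i-\sum_i\rho_ip_i''.$$

Here $p''=A^2p$ and $\sigma''=A^2(\sigma+2\rho_2yp)$, where $A^2w=(w_1,w_2,-w_1-w_2)$. By (4),

$$(\sigma_i'-\rho_ip_i')_{i=1,2,3}=\frac{\rho_2}\beta\big(-vy,\ v(y+ux),\ 0\big).$$

After multiplication by $\beta/\rho_2$, the three terms of $K''$, with their signs, are

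$$vy^2e^u+\frac{v^2(y+ux)^2}u,\qquad-v(u+v)(e^{-u}+2y)-uv(1+2y),\qquad v(x+y)+uy.$$

Define $f(r)=r(ge^u-2)+(r+ux)^2/u$. Adding the three terms and using (4) gives

$$\frac{\beta K''}{\rho_2v^2}=f(y)+g-e^{-u}-4ug+\frac{2u(g-1)}v.$$

Now $f(x)-f(y)=(x-y)\big[ge^u-2+(x+y)/u+2x\big]$, and the bracket is at least $2g-2>0$. So by (4) and (5),

$$f(y)\le f(x)=g(e^u-1)-2x+ug^2<2ug-2x+ug^2.$$

Combining this with (4), (5) and (6), we obtain

$$\frac{\beta K''}{\rho_2v^2}<u(g-1)\big(g-\tfrac13\big)+\frac xu-1\le u(g-1)+\frac xu-1=\frac{e^u-1-u-u^2}{ue^u}\le0.$$

Thus $K''<0$, which contradicts minimality. □
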